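# Sharp Stepsize Limits for Event-Triggered Confederated Learning: A Total-Variation Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the confederated learning algorithm CFL-SAGA, a user uploads its gradient only when the change in that gradient exceeds $\sqrt\rho$ times the disagreement between its server and the neighboring servers. We determine how the largest stable stepsize scales with the triggering parameter $\rho$. The existing analysis requires a stepsize $O(\rho^{-1/2})$. We prove linear convergence on every network with a stepsize of order $\rho^{-1/4}$, and show that this order is optimal even for scalar convex quadratics on a path of three servers. For mixing matrices $W\succeq I/2$ on any connected graph, the worst-case limit is $\Theta(1/\log\rho)$ with two servers and $\Theta(\rho^{-1/4})$ with three or more. The loss occurs because some servers can continue to upload while their uploads keep another server's users silent. Exchanging one additional scalar between neighbors removes this effect and permits a stepsize of order $1/\log\rho$ on every network.

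## I. Introduction

Federated learning trains a model on data that remain with the users, and much of its cost lies in user-to-server communication. Confederated learning (CFL) [2] spreads this load over a network of servers, each with its own users. Wang, Fang, Li and Eldar [1] introduced CFL-SAGA for this setting. It builds on gradient tracking [3]–[5] with SAGA variance reduction [6], [7], and adds conditionally-triggered user selection (CTUS). The distinctive feature of CTUS is its threshold, which is $\sqrt\rho$ times the local disagreement between servers.

The two theoretical results of [1] constrain the parameters in opposite directions. The pruning result [1, Proposition 1] asks for a large $\rho$. The convergence result [1, Theorem 1] asks for a stepsize $\alpha$ that is small given $\rho$, and its proof needs $\alpha=O(\rho^{-1/2})$. This raises the question of how much stepsize a large triggering parameter actually costs.

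Related work does not settle this question. For lazily aggregated gradients [8], the analysis in [9] also gives a stepsize proportional to the inverse square root of the trigger constant. There, however, the threshold is built from gradient or model increments. The methods in [10], [11] trigger the messages between agents, and the exact rates in [12] concern gradient tracking without triggering. To our knowledge, the bound from [1] is the best available for CTUS, and no converse is known.

In this paper, we show that the worst-case limit is of order $\rho^{-1/4}$. The convergence proof uses the fact that withholding updates cannot increase the total variation of a signal. The converse uses a phenomenon that we call *jamming*: a server whose own disagreement vanishes continues to receive uploads, and these keep a neighbor's threshold high. We also give a modified threshold that prevents jamming. Although it is never lower than the CTUS threshold at the same state, it raises the limit to order $1/\log\rho$.

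Several of our tools are borrowed. Exponentially weighted small-gain arguments were used for gradient tracking in [4], and small-gain methods for event-triggered control appear in [13]. Thresholds with memory are familiar from dynamic triggering [14].

Sections II and III describe the problem and the algorithm, and Section IV states the results. Sections V–VIII contain the proofs, with two lemmas deferred to the appendices. Section IX concludes.

## II. Problem Formulation

### A. CFL Framework

There are $N\ge2$ servers. Server $i$ has $P_i\le P$ users, and user $(i,j)$ holds $S_{ij}\le S$ mini-batches. The goal is to minimize over $\mathbb R^d$

$$f=\frac1N\sum_{i=1}^Nf_i,\qquad f_i=\sum_{j=1}^{P_i}f_{ij},\qquad f_{ij}=\sum_{t=1}^{S_{ij}}f_{ij,t}.$$

### B. Assumptions and Notation

Our assumptions are those of [1]. The function $f$ is $\mu$-strongly convex with minimizer $x^*$. Each of $f,f_i,f_{ij},f_{ij,t}$ has an $L$-Lipschitz gradient. The mixing matrix $W$ is symmetric, primitive and doubly stochastic, and is supported on the server graph. Put

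$$J=\tfrac1N\mathbf 1\mathbf 1^\top,\quad M=I-W,\quad \sigma=\|W-J\|_2<1,\quad \kappa=L/\mu,\quad \Lambda=LPS^2.$$

Let $\tau$ be the least positive integer with $\|W^\tau-J\|_1\le1/2$. It satisfies $\tau\le\lceil\log(2\sqrt N)/(1-\sigma)\rceil$.

Server variables are stacked as the rows of a matrix $z$, with average $\bar z$ and norm $|z|=\frac1N\sum_i\|z_i\|$. We write $M^+$ for the pseudoinverse and $\mathbf e_i$ for the standard basis of $\mathbb R^N$. Symbols introduced in a proof are local to it unless it is cited.

## III. Overview of CFL-SAGA

### A. The Algorithm

Let $h_{ij}^k$ be the gradient most recently uploaded by user $(i,j)$, and let $h_i^k=\sum_jh_{ij}^k$. Put $u^k=h^k-h^{k-1}$ and $u^0=h^0$. Initially $x_i^0=\phi_{ij,t}^0=x^{\rm in}$, $g_{ij}^0=h_{ij}^0=\nabla f_{ij}(x^{\rm in})$ and $y^0=h^0$. For $k\ge1$,

$$x^k=Wx^{k-1}-\alpha y^{k-1},\qquad y^k=Wy^{k-1}+u^k. \tag{1}$$

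Between these two updates, each user draws a uniform index $t=t_{ij}^k$ and computes

$$g_{ij}^k=S_{ij}\big(\nabla f_{ij,t}(x_i^k)-\nabla f_{ij,t}(\phi_{ij,t}^{k-1})\big)+\sum_{t'}\nabla f_{ij,t'}(\phi_{ij,t'}^{k-1}).$$

It then overwrites $\phi_{ij,t}$ with $x_i^k$. Its *innovation* is $g_{ij}^k-h_{ij}^{k-1}$. It uploads, setting $h_{ij}^k=g_{ij}^k$, exactly when the norm of the innovation exceeds a threshold $\theta_i^k$. CTUS uses

$$\theta_i^k=\sqrt\rho\,\|(Mx^k)_i\|. \tag{2}$$

Reference [1] denotes both $g_{ij}$ and $h_{ij}$ by one symbol. We take the stale gradient to be the last uploaded one, since that is the value available to the server.

### B. The Threshold as a Filter of the Uploads

Put $p^k=-Mx^k/\alpha$ and $A=\alpha\sqrt\rho$, so that (2) reads $\theta_i^k=A\|p_i^k\|$. Solving (1) gives

$$p^k=\sum_{t=1}^ktW^{t-1}Mu^{k-t},\qquad p^{k+1}-2Wp^k+W^2p^{k-1}=Mu^k, \tag{3}$$

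$$\bar x^{k+1}=\bar x^k-\alpha\bar h^k,\qquad (I-J)x^k=-\alpha M^+p^k, \tag{4}$$

where $p^0=p^{-1}=0$.

### C. A Shared Threshold

We also study the following modification. Here $\theta_i^0=0$, and $\mathcal N_i$ consists of server $i$ and its neighbors:

$$\theta_i^k=\max\Big\{\sqrt\rho\,\|(Mx^k)_i\|,\ \big(1-\tfrac1N\big)\max_{i'\in\mathcal N_i}\theta_{i'}^{k-1}\Big\}. \tag{5}$$

It adds one scalar to each server-to-server message.

## IV. Convergence and Divergence Results

Let $\gamma=1-\alpha\mu/2$. All our convergence results take the form

$$\Big(\mathbb E\sup_{k\ge0}\gamma^{-2k}\,|x^k-\mathbf 1x^{*\top}|^2\Big)^{1/2}\le2\kappa\|x^{\rm in}-x^*\|+|h^0|/\Lambda. \tag{6}$$

This implies linear convergence both in mean square and almost surely. The right-hand side does not depend on $\rho$.

**Theorem 1.** *CFL-SAGA with threshold (2) satisfies (6) whenever*

$$\alpha\le\min\Big\{\frac{10^{-4}}{\Lambda\max\{\kappa,\tau^2\}},\ \frac{10^{-2}}{\tau\sqrt{P\kappa\Lambda}}\,\rho^{-1/4}\Big\}.$$

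For comparison, the nonnegative matrix $T$ in [1, Section VI] has $T_{14}T_{41}\ge96\alpha^2\rho P^2$ when $P=\max_iP_i$. Its spectral radius can therefore be less than one only if $\alpha=O(\rho^{-1/2})$.

The exponent $1/4$ is attained by one fixed convex problem. The network is the three-server path with its fastest-mixing weights [15].

**Theorem 2.** *Let*

$$W=\frac12\begin{pmatrix}1&1&0\\1&0&1\\0&1&1\end{pmatrix},\qquad d=S=1,\qquad x^{\rm in}=1.$$

*Give server 1 one user with loss $\frac12(x-1)^2$, server 2 six users with loss $\frac14(x+\frac13)^2$ each, and server 3 the zero loss. For every fixed $C\ge10$ and all sufficiently large $\rho$, the iterates under (2) with $\alpha=C\rho^{-1/4}$ are unbounded.*

This example uses a symmetry of $W$. The next theorem shows that jamming needs no symmetry. Its hypothesis $W\succeq I/2$ holds on every connected graph for the Laplacian weights of [1], once the scaling factor is at least twice the largest Laplacian eigenvalue.

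**Theorem 3.** *Let $N\ge3$ and $W\succeq I/2$. There are constants $L_0,C_0$, depending only on $W$, with the following property. For every fixed $C\ge C_0$ and all sufficiently large $\rho$, there is a problem with $d=P=2$, $S=1$, $\mu=1/2$ and $L=L_0$ on which the iterates under (2) with $\alpha=C\rho^{-1/4}$ are unbounded.*

Much larger stepsizes are stable when jamming is impossible.

**Theorem 4.** *There are constants $c,C>0$, depending only on $W,\mu,L,P,S$, such that the following hold.*

*(a) Under (5) on any network, or under (2) with $N=2$, the bound (6) holds for $\alpha\le c/\log(2+\rho)$.*

*(b) Under (2) with $W=J$, the bound (6) holds for $\alpha\le c$ and every $\rho$.*

*(c) Suppose $W\succeq0$, $W\ne J$ and $L\ge N\mu$. There is a scalar convex quadratic problem on which both rules give unbounded iterates for all large $\rho$ and all $\alpha\ge C/\log\rho$.*

To summarize these results, fix $W,\mu,L,P,S$. Let $\alpha^*(\rho)$ be the supremum of all $a$ such that every $\alpha\in(0,a]$ gives almost sure convergence to $x^*$ on every admissible problem, in every dimension and from every starting point.

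**Corollary 1.** *Let $W\succeq I/2$ and $P\ge2$, and let $L/\mu$ exceed a constant depending on $W$. As $\rho\to\infty$, the limit $\alpha^*(\rho)$ has the following order.*

| | $N=2$ | $N\ge3$ |
|---|---|---|
| CTUS (2) | $\Theta(1/\log\rho)$ | $\Theta(\rho^{-1/4})$ |
| Shared threshold (5) | $\Theta(1/\log\rho)$ | $\Theta(1/\log\rho)$ |

*Proof.* Combine Theorems 1, 3 and 4. The value of $\mu$ in Theorem 3 is immaterial: multiplying all losses by $s>0$ and replacing $(\alpha,\rho)$ by $(\alpha/s,s^2\rho)$ leaves $x^k$ unchanged. ∎

## V. Proof of Theorem 1

Throughout this section, assume $\alpha\Lambda\max\{\kappa,\tau^2\}\le10^{-4}$. Put $\beta=\alpha\mu$ and $\omega=1/\gamma$. Then $\omega-1\le\beta$, $S\beta\le10^{-4}$ and $\omega^\tau\le1.001$.

Fix a finite horizon $\bar k$. For a nonnegative random sequence $a^k$, write

$$\langle a\rangle=\sum_{k=0}^{\bar k}\omega^ka^k,\qquad [a]=(\mathbb E\langle a\rangle^2)^{1/2}.$$

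These quantities are finite. We track the sequences

$$X^k=|(I-J)x^k|,\qquad Y^k=|(I-J)y^k|,\qquad R^k=\|\bar x^k-x^*\|,$$

$$\Delta^k=|x^k-x^{k-1}|,\qquad U^k=|u^k|,\qquad V^k=\tfrac1N\textstyle\sum_{ij}\|g_{ij}^k-g_{ij}^{k-1}\|,$$

$$E^k=\tfrac1N\textstyle\sum_{ij}\|g_{ij}^k-h_{ij}^k\|,\qquad G^k=\tfrac1N\sum_{ij}\|g_{ij}^k-\nabla f_{ij}(x_i^k)\|,$$

with the conventions $\Delta^0=0$ and $V^0=|h^0|$. The next three lemmas hold for both thresholds.

### A. Variation and Noise

**Lemma 1.** *On every sample path,*

$$\langle U\rangle\le\langle V\rangle+\beta\langle E\rangle,\qquad \langle Y\rangle\le3.1\tau\langle U\rangle,\qquad \langle X\rangle\le3.1\alpha\tau\langle Y\rangle.$$

*Proof.* For each user,

$$(h_{ij}^k-h_{ij}^{k-1})+(g_{ij}^k-h_{ij}^k)=(g_{ij}^{k-1}-h_{ij}^{k-1})+(g_{ij}^k-g_{ij}^{k-1}).$$

At least one bracket on the left is zero, so the norms of these two brackets add. Hence

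$$U^k+E^k\le E^{k-1}+V^k. \tag{7}$$

This also holds at $k=0$ with $E^{-1}=0$. Weighted summation gives the first claim.

Next, $\|W^t-J\|_1$ is at most $2$ for $t<\tau$ and at most $2^{-\lfloor t/\tau\rfloor}$ for $t\ge\tau$. Thus $\sum_t\omega^{t+1}\|W^t-J\|_1\le3.1\tau$. The other two claims follow by unrolling (1). ∎

**Lemma 2.** $[G]\le4\Lambda[\Delta]$ *and* $[V]\le V^0+10\Lambda[\Delta]$.

*Proof.* For $k\ge1$, let $D^k=\frac1N\sum_{ijt}\|x_i^k-\phi_{ij,t}^{k-1}\|$. Let $\hat D^k$ be the same sum restricted to $t=t_{ij}^k$, and put $D^0=\hat D^0=0$. Then $G^k\le L(S\hat D^k+D^k)$ and

$$D^k\le D^{k-1}-\hat D^{k-1}+PS\Delta^k.$$

Since $0\le\hat D^k\le D^k$, weighted summation yields

$$\langle\hat D\rangle\le PS\langle\Delta\rangle+\beta\langle D\rangle.$$

The value $D^k$ is determined before the $k$th draw, and the conditional mean of $\hat D^k$ is at least $D^k/S$. We now use the standard argument for predictable sums [16]. With $B^k=\sum_{l\le k}\omega^lD^l$,

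$$[D]^2\le2\,\mathbb E\sum_k\omega^kD^kB^k\le2S\,\mathbb E\sum_k\omega^k\hat D^kB^k\le2S[\hat D][D].$$

Hence $[D]\le2S[\hat D]$ and $[\hat D]\le PS[\Delta]/(1-2S\beta)$. This gives $[G]\le3LS[\hat D]\le4\Lambda[\Delta]$.

The bound on $[V]$ follows from $V^k\le PL\Delta^k+G^k+G^{k-1}$ for $k\ge1$. ∎

### B. Closing the Loop

**Lemma 3.** *Suppose that $\langle E\rangle\le\eta(\langle U\rangle+\langle V\rangle)$ for every horizon and sample path, where $\alpha\eta\kappa\Lambda\le0.004$. Then (6) holds.*

*Proof.* Since $\beta\le\alpha\kappa\Lambda$, Lemma 1 gives

$$\alpha\kappa\Lambda\langle E\rangle\le0.01\langle V\rangle,\quad \langle U\rangle\le1.01\langle V\rangle,\quad \langle Y\rangle\le4\tau\langle V\rangle,\quad \langle X\rangle\le10\alpha\tau^2\langle V\rangle.$$

The quantity $Z^k=E^k+G^k+LX^k$ bounds $\|\bar h^k-\nabla f(\bar x^k)\|$. By Lemma 2,

$$\alpha\kappa\Lambda[Z]\le0.0101[V]+0.0004\Lambda[\Delta]. \tag{8}$$

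For $\alpha\le1/L$, a gradient step contracts the distance to $x^*$ by the factor $1-\beta$ [5, Lemma 10]. So $R^{k+1}\le(1-\beta)R^k+\alpha Z^k$. Since $1-\omega(1-\beta)=\omega\beta/2$,

$$\langle R\rangle\le\frac{2R^0}\beta+\frac{2\langle Z\rangle}\mu,\qquad \max_{k\le\bar k}\omega^kR^k\le R^0+\omega\alpha\langle Z\rangle. \tag{9}$$

From (1) we have $\Delta^{k+1}\le2X^k+\alpha(Y^k+LR^k+Z^k)$. Therefore

$$\Lambda[\Delta]\le\omega\big(0.0024[V]+2\kappa\Lambda R^0+3\alpha\kappa\Lambda[Z]\big).$$

With (8), this gives $\Lambda[\Delta]\le0.033[V]+2.01\kappa\Lambda R^0$. Lemma 2 then yields $[V]\le2V^0+31\kappa\Lambda R^0$. Consequently

$$\alpha[Z]\le0.03V^0/\Lambda+0.4R^0,\qquad [X]\le0.002V^0/\Lambda+0.031\kappa R^0.$$

Combine these bounds with (9) and $|x^k-\mathbf 1x^{*\top}|\le R^k+X^k$, and let $\bar k\to\infty$. ∎

Under (2), we have $E^k\le P\sqrt\rho\,|Mx^k|\le2P\sqrt\rho\,X^k$. Lemma 1 gives

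$$\langle E\rangle\le20\alpha\sqrt\rho\,P\tau^2\langle U\rangle.$$

The stepsize condition makes Lemma 3 applicable with $\eta=20\alpha\sqrt\rho P\tau^2$. This proves Theorem 1. ∎

## VI. Proof of Theorem 2

Fix $K=\alpha A=C^2\ge100$ and let $\alpha\to0$. Let $a^k$ and $b^k$ be the values of $x_1$ and $x_2$ at the latest uploads to servers 1 and 2. The six users of server 2 act together. Then $\bar h^k=(a^k+3b^k)/3$, and the innovations have sizes $|x_1^k-a^{k-1}|$ and $\frac12|x_2^k-b^{k-1}|$. Direct multiplication gives

$$W^{t-1}M\mathbf e_1=2^{-t}\begin{cases}(1,-1,0)^\top,&t\text{ odd},\\(0,1,-1)^\top,&t\text{ even},\end{cases}\qquad W^{t-1}M\mathbf e_2=(-\tfrac12)^t(1,-2,1)^\top. \tag{10}$$

Thus an upload to server 1 is invisible to that server an even number of steps later. It remains visible to server 2.

Consider an upload to server 2, and shift its time to $0$. The dynamics of $(x,a,b,u,p)$ are homogeneous, so we may divide these variables by $b^0$ and assume $b^0=1$. Call the upload *good* if

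$$u_2^0\in[3,5],\qquad |a^0-1|\le2\alpha,\qquad |u_1^0|+\sum_{j\ge1}\frac{j+1}{2^j}\big(|u_1^{-j}|+|u_2^{-j}|\big)\le0.01. \tag{11}$$

The initial upload $u^0=(0,4,0)^\top$ is good. It suffices to show that every good upload is followed by another good upload with $b\le-2$. All estimates below are uniform over good uploads.

Until server 2 receives its next upload, put

$$\delta^k=\alpha(a^k+3)/3,\qquad \epsilon^k=a^{k-1}-x_1^k,\qquad B^k=Au_2^0\,k2^{-k}.$$

Let $\tilde p^k$ be the part of (3) due to uploads at times $\le0$. By (10) and (11), for $k\ge1$,

$$A|\tilde p_1^k|\in[0.99,1.01]B^k,\qquad A|\tilde p_2^k|\in[1.98,2.02]B^k.$$

### A. Server 1 Is Triggered First

Before any new upload, the two innovations are $k\delta^0+O(\alpha)$ and $k\delta^0/2+O(\alpha)$, where $\delta^0=(4/3+o(1))\alpha$. The ratio $B^k/(k\delta^0)$ starts at order $\alpha^{-2}$ and halves at every step. The first new upload therefore occurs at a time $k_1=\Theta(\log(1/\alpha))$.

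Silence of server 1 at time $k_1-1$ implies $B^{k_1}\ge0.49k_1\delta^0$. Hence server 2 is not triggered at $k_1$. Server 1 is triggered, with

$$-u_1^{k_1}=\epsilon^{k_1}=(1+o(1))k_1\delta^0>0.99B^{k_1}. \tag{12}$$

### B. Server 1 Jams Server 2

We claim that from $k_1$ up to and including the next upload to server 2,

$$0.9\delta^{k-1}\le\epsilon^k\le2k_1\delta^{k-1},\qquad u_1^k=0\ \text{ if }k-k_1\text{ is odd}. \tag{13}$$

This holds at $k_1$. Assume it holds at times $k_1,\dots,k-1$. At those times all uploads to server 1 are negative, so $\delta^l=(1-o(1))\delta^{l-1}>0$. Since $B^{l+1}/B^l\in[0.5,0.6]$, (12) also gives $B^l\le1.1k_1\delta^l$. Put

$$Q^k=\sum_{k_1\le l<k}|u_1^l|\,(k-l)2^{-(k-l)}.$$

Its first term and (12) give $Q^k\ge0.9B^k$, while the induction hypothesis gives $Q^k=O(k_1\delta^{k-1})$. The contributions to (3) have a common sign and parity. Since $A\to\infty$, (10) yields

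$$\theta_2^k\ge\tfrac12AQ^k,\qquad \begin{cases}\theta_1^k\ge\frac12AQ^k,&k-k_1\text{ odd},\\ \theta_1^k\le1.01B^k,&k-k_1\text{ even}.\end{cases} \tag{14}$$

Also, $\|p^k\|+\|p^{k-1}\|=O(k_1\delta^{k-1})$. By (4),

$$x_1^{k-1}-x_1^k=(1+o(1))\delta^{k-1}.$$

As $a^{k-1}\ge x_1^{k-1}$, this proves the lower bound in (13).

Let $l\in\{k-1,k-2\}$ have the parity of $k_1$. Then $0\le a^l-x_1^l\le1.01B^l$, and so

$$\epsilon^k\le1.01B^l+2.1\delta^{k-1}\le2k_1\delta^{k-1}. \tag{15}$$

If server 1 was triggered at $l$, then $Q^k\ge\epsilon^l/2$. Otherwise $1.01B^l\ge\epsilon^l$, and $Q^k\ge0.9B^l/4$. In both cases,

$$Q^k\ge\delta^{k-1}/5. \tag{16}$$

Now (15) gives $\epsilon^k=O(Q^k)$. By (14), server 1 is not triggered when $k-k_1$ is odd. This completes the induction.

### C. The Next Upload Is Good

By (14) and (16), $\theta_2^k\ge K(a^{k-1}+3)/30$. Moreover, $x_2^k=a^{k-1}+o(1)$ with $-3<a^{k-1}\le1+o(1)$. The innovation at server 2 is therefore at most $2.1$, and an upload requires $a^{k-1}+3<0.63$.

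Such an upload does occur. Otherwise $\bar x^k$ would stay bounded below while decreasing by $\delta^k$ per step. Then $\delta^k\to0$, so $a^k\to-3$ and $\theta_2^k\to0$, whereas the innovation would tend to $2$.

At the time $k_2$ of this upload, the new value $b'$ lies in $[-3.1,-2]$. Also $k_2\ge1/\alpha$, since $\bar x$ moves by at most $2\alpha$ per step. We verify (11) after division by $b'$.

- The new jump is $3(1-1/b')\in[3,5]$.
- By (15), $|a^{k_2}-b'|\le3\alpha$.
- Every upload to server 1 since time $0$ has size $o(1)$. The uploads at times $\le0$ contribute $O(k_22^{-k_2})$ to the sum.

Thus $|x_2|$ at least doubles between successive uploads to server 2. ∎

## VII. Proof of Theorem 3

We first design an unbounded run of (1), and then construct losses that generate it. During most of the run, the disagreement is confined to server 3 and one of servers 1 and 2. The following lemma, proved in Appendix A, makes this possible.

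**Lemma 4.** *Let $N\ge3$ and $W\succeq I/2$. For $s,t\in\{1,2\}$, put $v_s=\mathbf e_3-\mathbf e_s$ and $\Gamma^{(l)}_{st}=v_s^\top M^+W^lv_t$. The servers can be labeled so that all $\Gamma_{st}^{(0)}$ are positive and $(W^kM)_{33}\ge c\sigma^k$ for some $c>0$ and all $k\ge0$. Moreover, there is a sequence $s_1,s_2,\ldots\in\{1,2\}$, whose constant runs have bounded length, such that every solution of*

$$\Gamma^{(0)}_{s_js_{j+1}}r_{j+1}=2\Gamma^{(1)}_{s_js_j}r_j-\Gamma^{(2)}_{s_js_{j-1}}r_{j-1},\qquad j\ge2, \tag{17}$$

*is bounded. The solution with $r_1=1$ and $r_2=2\Gamma^{(1)}_{s_1s_1}/\Gamma^{(0)}_{s_1s_2}$ is also bounded away from zero.*

In this section, implied constants depend only on $W$. We fix a small $\varepsilon>0$, then a large $K=\alpha A\ge1/\varepsilon$, and finally let $\alpha\to0$.

### A. Designing the Uploads

Let $H=\operatorname{diag}(1,2)$ and $z_0=(1,1)^\top$. Define $z_{n+1}=(I-T_nH)z_n$, where $T_n=3$ for even $n$ and $T_n=3/8$ for odd $n$. Then

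$$z_1=(-2,-5)^\top,\qquad z_{n+2}=-\tfrac54z_n.$$

The polygon through these points is a simple expanding spiral. Indeed, its polar angle is strictly decreasing, and two legs make a half turn.

Let $m$ be the largest integer with $Am\sigma^m\ge C_1\alpha$, where $C_1$ is a constant chosen below. Note that $m=O(\log(1/\alpha))$.

Phase $n$ starts at a time $k_n$. With $\ell_n=\|\bar x^{k_n}\|$ and $\hat z_n=z_n/\|z_n\|$, we maintain

$$\bar h^{k_n}=H\bar x^{k_n},\qquad \|\bar x^{k_n}/\ell_n-\hat z_n\|\le\varepsilon,\qquad \|p^{k_n}\|+\|p^{k_n-1}\|=O(\alpha\ell_n/A). \tag{18}$$

We start with $k_0=0$ and $x^{\rm in}=z_0$.

*1) Jamming.* Prescribe $p^{k_n+j}=v_{s_j}\mathbf r_j^\top$ for $j\ge1$, where $\mathbf r_1=\varepsilon\alpha\ell_n(1,0)^\top$. By (3), this determines each $u^k$ up to a vector common to all servers.

At $k=k_n$, choose that vector so that $\bar u^k=0$, except that $\bar u^0=Hz_0$. At $k=k_n+j$ with $j\ge1$, choose it so that $u_3^k=0$. Choose $\mathbf r_{j+1}$ so that $u_{s_j}^k=0$ as well. This last condition is

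$$v_{s_j}^\top M^+(p^{k+1}-2Wp^k+W^2p^{k-1})=0.$$

For $j\ge2$, it is (17). For $j=1$, it gives the initial condition of Lemma 4 up to an error $O(\alpha\ell_n/A)=o(\alpha\ell_n)$. Hence $\|\mathbf r_j\|\asymp\varepsilon\alpha\ell_n$ uniformly in $j$. For $k>k_n$, we obtain

$$\|u^k\|=O(\varepsilon\alpha\ell_n),\qquad \theta_3^k\ge c\varepsilon K\ell_n,\qquad u_i^k\ne0\ \Rightarrow\ \theta_i^k=0. \tag{19}$$

For $j\le4/\alpha$, it follows that

$$\bar h^{k_n+j}=\ell_n\big(H\hat z_n+O(\varepsilon)\big),\qquad \bar x^{k_n+j}=\ell_n\big((I-\alpha jH)\hat z_n+O(\varepsilon)\big). \tag{20}$$

Thus $\bar x$ first crosses the line $\mathbb Rz_{n+1}$ when $\alpha j=T_n+O(\varepsilon)$.

*2) Release.* Fix a neighbor $a$ of server 3. Within a bounded number of steps after the crossing, there is a time $k_n+j$ with $s_j\ne a$. Call this time $k_n'-1$.

Replace the input at that time by an input at server $a$ alone, chosen so that $\theta_3^{k_n'}=\ell_n$. This is possible because $W_{3a}>0$. Since $\ell_n/A\le\varepsilon\alpha\ell_n$, the input still satisfies (19).

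At time $k_n'$, only server 3 receives an input. Choose this input $d_n$ so that

$$\bar h^{k_n'}=(I+\alpha mH)^{-1}H\bar x^{k_n'}.$$

By (20), $d_n=N\ell_n\big(H(z_{n+1}-z_n)/\|z_n\|+O(\varepsilon)\big)$. In particular, $2\ell_n\le\|d_n\|=O(\ell_n)$.

*3) Waiting.* There are no further inputs before $k_{n+1}=k_n'+m$. By (3), for $1\le t\le m$,

$$p^{k_n'+t}=tW^{t-1}M\mathbf e_3d_n^\top+O(\alpha\ell_nt\sigma^t). \tag{21}$$

Lemma 4 then gives $\|p_3^{k_n'+t}\|\asymp\|p^{k_n'+t}\|\asymp\ell_nt\sigma^t$.

Now (18) holds for $n+1$. Its first part follows from the choice of $d_n$, its second from $\alpha m\to0$, and its third from the maximality of $m$. By (20), $\ell_{n+2}\ge1.2\ell_n$, so the designed run is unbounded.

### B. Assigning the Uploads to Users

User $(i,1)$ supplies all of $u_i^k$, with one exception. At each time $k_n$ with $n\ge1$, users $(i,1)$ and $(i,2)$ supply $u_i^k+\zeta_n$ and $-\zeta_n$, where $\|\zeta_n\|=C_2\alpha\ell_n$. By (18), both increments exceed the threshold if $C_2$ is a large constant. This defines all $h_{ij}^k$.

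Put $w^k=N(H\bar x^k-\bar h^k)$. It is $O(\ell_n)$ throughout phase $n$, and

$$w^k=N\alpha(k_{n+1}-k)H\bar h^{k_n'}\qquad(k_n'\le k\le k_{n+1}).$$

Let $w_2^k=w^k$ on these intervals. Let $w_2^k$ rise linearly from zero on $[k_n'-m,k_n']$ and vanish elsewhere. Put $w_1^k=w^k-w_2^k$, and define

$$g_{ij}^k=h_{ij}^k\quad(i\ne3),\qquad g_{3j}^k=h_{3j}^k+w_j^k.$$

Then $\sum_{ij}g_{ij}^k=NH\bar x^k$. For every user except $(3,1)$, the increments of $g_{ij}^k$ in phase $n$ are $O(\alpha\ell_n)$.

We check that these gradients produce the designed uploads, and that a silent user of server 3 always has innovation at most $\theta_3^k/2$.

- At $k_n$, both $w_j^k$ vanish, and the uploads were checked above.
- For $k_n<k<k_n'$, the claim follows from (19) when $\varepsilon K$ is large.
- At $k_n'$, the threshold of server 3 is $\ell_n$. User $(3,1)$ has innovation $d_n$, while that of user $(3,2)$ is $O(\alpha m\ell_n)$.
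- At $k=k_n'+t$ with $1\le t<m$, the only nonzero innovation is $w_2^k=O(\alpha\ell_n(m-t))$. By (21) and the definition of $m$,

$$\theta_3^k\ge cC_1\alpha\ell_n\frac{\sigma^{-(m-t)}}{m-t+1}.$$

This is at least $2\|w_2^k\|$ when $C_1$ is a large constant.

### C. Constructing the Losses

The next lemma is proved in Appendix B. Write $\delta_k=\alpha\ell_n$ for $k_n\le k<k_{n+1}$.

**Lemma 5.** *Fix a server $i$. If vectors $g^k$ satisfy $\|g^{k+1}-g^k\|\le B\delta_k$, then there is a function $F$ with an $O(B)$-Lipschitz gradient such that $\nabla F(x_i^k)=g^k$ for all $k$.*

Apply this lemma to every user except $(3,1)$. It gives losses $f_{ij}$ with $O(1)$-Lipschitz gradients. Put

$$\tilde f(x)=\tfrac N2x^\top Hx-\sum_{(i,j)\ne(3,1)}f_{ij}(x),\qquad \pi^k=g_{31}^k-\nabla\tilde f(x_3^k).$$

By (4) and $\sum_{ij}g_{ij}^k=NH\bar x^k$, we have $\pi^k=O(\alpha\|p^k\|)$. At the upload times $k_n$ and $k_n'$ of user $(3,1)$, this is $O(\alpha\delta_k)$.

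Lemma 5 therefore gives a function $\psi$ with an $O(\alpha)$-Lipschitz gradient such that $\nabla\psi(x_3^k)$ equals $\pi^k$ at those times and zero at all others. Set $f_{31}=\tilde f+\psi$.

At its upload times, user $(3,1)$ now has exactly the designed gradient. At all other times $\|p^k\|=O(\|p_3^k\|)$, so the discrepancy $\pi^k$ is $o(\theta_3^k)$ and the user remains silent. By induction on $k$, CFL-SAGA generates the designed run.

Finally, $f=\frac12x^\top Hx+\psi/N$ is $\frac12$-strongly convex for small $\alpha$, and all smoothness constants are $O(1)$. ∎

## VIII. Proof of Theorem 4

In parts A and B we use the notation of Section V and verify the hypothesis of Lemma 3. We may assume $\alpha\le1$. Terms with negative time indices are zero.

### A. Comparable Thresholds

Put $D=N-1$ under (5), and $D=0$ under (2) with $N=2$. In both cases,

$$\max_i\theta_i^{k-D}\le3\min_i\theta_i^k. \tag{22}$$

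Under (5), this follows from connectivity and $(1-1/N)^{N-1}\ge1/3$. With two servers, the thresholds (2) are equal.

By (3), there is also a $q<1$, depending only on $W$, such that

$$\max_i\theta_i^k\le CA\sum_{t\ge1}q^{2t}U^{k-t}. \tag{23}$$

Choose $m\ge N$ with $Aq^m\le1$ and $m=O(\log(2+\rho))$, and put $B=(NP+1)m$. For $k>2B$, consider the window $\mathcal I=(k-B,k]$ and let $\Sigma=N\sum_{l\in\mathcal I}V^l$.

Suppose some user uploads twice in $\mathcal I$. At the time $l$ of its second upload, its innovation is at most $\Sigma$. By (22), $E^{l-D}\le3P\Sigma$.

Otherwise $\mathcal I$ contains at most $NP$ uploads, so it contains $m$ consecutive times with no upload. At the last of these times $l$, (23) gives $E^l\le C\sum_tq^tU^{l-t}$.

In either case, (7) implies

$$E^k\le C\sum_{l=k-2B}^k\Big(V^l+\sum_{t\ge1}q^tU^{l-t}\Big).$$

For $k\le2B$, this follows directly from (7). If $\beta B\le1$ and $\omega q\le(1+q)/2$, weighted summation gives the hypothesis of Lemma 3 with $\eta=O(B)$. All the required conditions hold for $\alpha\le c/\log(2+\rho)$, which proves (a).

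### B. Exact Averaging

For $W=J$, (3) becomes $p_i^{k+1}=u_i^k-\bar u^k$. Put $B=(NP+1)(N+1)$, and for $k>B$ define $\mathcal I$ and $\Sigma$ as above.

Some block of $N+1$ consecutive times in $\mathcal I$ contains no user's first upload in $\mathcal I$. Within this block, a server can receive an upload only if its threshold is below $\Sigma$.

We claim that each server $b$ has threshold at most $N\Sigma$ at some time in the block. Suppose not. Then $b$ receives no upload in the block, so $A\|\bar u^l\|=\theta_b^{l+1}>N\Sigma$ at its first $N$ times.

Let $\mathcal A^l$ be the set of servers that receive an upload at time $l$. A server outside $\mathcal A^l$ has threshold $A\|\bar u^l\|$ at time $l+1$, so $\mathcal A^{l+1}\subseteq\mathcal A^l$. If these sets were equal, the identity $\sum_ip_i^{l+1}=0$ would give

$$(N-|\mathcal A^l|)\,A\|\bar u^l\|\le|\mathcal A^l|\,\Sigma,$$

which is false. A set of at most $N-1$ servers would thus shrink strictly $N$ times. This contradiction proves the claim.

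Every user's stale error at time $k$ is therefore at most $(N+1)\Sigma$. Using (7) for $k\le B$, we can apply Lemma 3 with $\eta$ independent of $\rho$. This proves (b).

### C. The Logarithmic Converse

Choose a server $b$ at which an eigenvector of $W$ for the eigenvalue $\sigma>0$ is nonzero. Since $W\succeq0$,

$$\chi_t:=t(W^{t-1}M)_{bb}\asymp t\sigma^t.$$

Give one user of $b$ the loss $N\mu x^2/2$, let all other losses be zero, and take $x^{\rm in}=1$. Put $m=\lfloor\log\rho/(4\log(1/\sigma))\rfloor$ and assume $\alpha\mu m\ge6$.

Let $k_n$ be the upload times, with uploaded values $h_n$ and increments $u_n$. Suppose that up to index $n$ the gaps are at least $m$, and the values alternate in sign with nondecreasing modulus. Then the $|u_j|$ are nondecreasing, and $|h_n|\le|u_n|\le2|h_n|$.

For large $\rho$ and $t\ge1$, up to and including the next upload, (3) and (4) give

$$|p_b^{k_n+t}|\ge|u_n|\Big(\chi_t-\sum_{j\ge m}\chi_{t+j}\Big)\ge\tfrac12\chi_t|h_n|,$$

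$$N\mu\,x_b^{k_n+t}=h_n\big(1-\alpha\mu(t+O(1))\big).$$

For $t<m$, either threshold is at least $c\alpha\rho^{1/4}t|h_n|$, while the innovation is $O(\alpha\mu t|h_n|)$. So the next gap is at least $m$, and $h_{n+1}/h_n\le-2$. If there is no next upload, $\bar x^k$ drifts to infinity. This proves (c). ∎

## IX. Conclusion

We determined the worst-case dependence of the stepsize of CFL-SAGA on its triggering parameter. For $W\succeq I/2$, it changes from $1/\log\rho$ to $\rho^{-1/4}$ as soon as there is a third server. Sharing the threshold restores the logarithmic order.

Our bounds are sharp in $\rho$ only. The dependence on the other parameters is not optimized, and we do not bound the number of uploads. The losses in Theorem 3 depend on $\rho$ and may be individually nonconvex, as the assumptions of [1] permit. Theorem 2 gives a convex example on one network, and we leave open whether convex losses suffice on every graph. We also leave open the classification of general mixing matrices, for which Theorem 4(b) shows that a third behavior occurs.

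## Appendix A. Proof of Lemma 4

### 1) Choosing three servers

For three distinct servers $i,i',i''$, put

$$\gamma_i=(\mathbf e_i-\mathbf e_{i'})^\top M^+(\mathbf e_i-\mathbf e_{i''}).$$

Then $\gamma_i+\gamma_{i'}$ is the effective resistance between $i$ and $i'$ for the conductances $W$. It is at least $4$, since $M\preceq I/2$. The triangle inequality for effective resistance [17] says that $\gamma_i\ge0$. Label the triple so that $\gamma_1\le\gamma_3\le\gamma_2$. In particular, $\gamma_3\ge2$.

To select the triple, take an eigenvector of $W$ for $\sigma$. If it has at least three nonzero entries, choose the triple among them. Otherwise it is a multiple of some $\mathbf e_i-\mathbf e_{i'}$, and we add any third server. In that case $\gamma_i=\gamma_{i'}$, so the median label 3 can be assigned to $i$.

In both cases the eigenvector is nonzero at server 3. Since $W\succeq0$, this gives $(W^kM)_{33}\ge c\sigma^k$.

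### 2) Bounding the coefficients

On $\mathbf 1^\perp$, we have $M^+W=M^+-I$ and $M^+W^2=M^+-2I+M$. With $m_s=\Gamma^{(1)}_{ss}$ and $\chi=v_1^\top Mv_2$,

$$m_s=\gamma_s+\gamma_3-2,\qquad \Gamma_{12}^{(0)}=\gamma_3,\qquad \Gamma_{12}^{(2)}=\gamma_3-2+\chi.$$

First, $\chi\le\frac14(v_1+v_2)^\top M(v_1+v_2)\le\frac34$.

For a lower bound, put $D=I/2-M\succeq0$. On $\mathbf 1^\perp$ we have $4D\preceq M^+-2I$, so $v_1^\top Dv_1\le(\gamma_3-2)/2$. Also $v_2^\top Dv_2\le1$. Hence

$$\chi=\tfrac12-v_1^\top Dv_2\ge\tfrac12-v_1^\top Dv_1-\tfrac14v_2^\top Dv_2\ge\tfrac14-\tfrac12(\gamma_3-2).$$

Together with the immediate diagonal case, these bounds give

$$0<\Gamma_{st}^{(2)}<\Gamma_{st}^{(0)}\qquad(s,t\in\{1,2\}). \tag{24}$$

Put $c_{st}=\Gamma_{st}^{(0)}\Gamma_{st}^{(2)}/(m_sm_t)$. Also put $a=\Gamma_{12}^{(0)}/\sqrt{m_1m_2}$ and $b=\Gamma_{12}^{(2)}/\sqrt{m_1m_2}$. With $y=\gamma_3-1\ge1$, we have $m_1\ge\max\{2,y-1\}$ and $m_2\ge2y$. Therefore

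$$0<c_{12}=ab\le\Big(\frac{a+b}2\Big)^2\le\frac{(y+3/8)^2}{2y\max\{2,y-1\}}\le\frac{243}{256}. \tag{25}$$

The last fraction in $y$ is maximized at $y=3$.

Finally, $(I-W)(W-I/2)\succeq0$ gives $\Gamma_{11}^{(2)}+\frac12\Gamma_{11}^{(0)}\le\frac32m_1$. The Cauchy–Schwarz and arithmetic–geometric mean inequalities then yield

$$1\le c_{11}\le9/8.$$

### 3) A one-dimensional system

Take $s_1=1$. For the distinguished solution of (17), define $\xi_j$ by

$$r_{j+1}=m_{s_j}\xi_jr_j/\Gamma^{(0)}_{s_js_{j+1}}.$$

Then $\xi_1=2$ and $\xi_{j+1}=2-c_{s_js_{j+1}}/\xi_j$. We use two moves. A *switch* changes $s$ and applies $F(\xi)=2-c_{12}/\xi$. A *stay* keeps $s=1$ and applies $G(\xi)=2-c_{11}/\xi$.

A *word* is a finite sequence of moves that starts and ends at $s=1$. It is *admissible* at $\xi$ if it never produces the value zero. Its *gain* is the factor by which it multiplies $|r|$. Let $\mathcal J=[0.9,2]$.

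*Expanding word.* The fixed points of $F$ are $\xi_\pm=1\pm\sqrt{1-c_{12}}$. By (25), $\xi_-<0.78$ and $\xi_+>1.22$. The iterates of $F$ converge to $\xi_+$ locally uniformly on $(\xi_-,\infty)$, and $F$ maps $\mathcal J$ into its interior.

Since $a+b<2$, we have $a^2-2a+c_{12}<0$, and so $a<\xi_+$. Two switches at $\xi_+$ have gain $(\xi_+/a)^2>1$. A fixed even number of switches therefore has gain at least $2$ on all of $\mathcal J$.

*Contracting words.* A stay acts linearly on $(r,\xi r)$ through the matrix

$$\frac{m_1}{\Gamma_{11}^{(0)}}\begin{pmatrix}0&1\\-c_{11}&2\end{pmatrix}.$$

Since $c_{11}\ge1$, its spectral radius is $(\Gamma_{11}^{(2)}/\Gamma_{11}^{(0)})^{1/2}<1$.

An orbit of $G$ that avoids zero enters $\mathcal J$ within 100 steps. Indeed, $G(\xi)\le\xi-0.01$ on $(0,0.9)$, negative values map to $(2,\infty)$, and $(2,\infty)$ maps into $\mathcal J$. It remains to avoid zero during a long run of stays.

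Because $c_{12}<c_{11}<\xi_+^2$, we have $G(\xi_+)\in(\xi_-,\xi_+)$. Choose a small closed interval $\mathcal J_0$ around $\xi_+$ with $G(\mathcal J_0)\subset(\xi_-,\xi_+)$. For large $n_1$, and then larger $n_0$, the words $F^{2n_1}\circ G$ and $F^{2n_0}$ are admissible on $\mathcal J_0$. They map it injectively into disjoint subsets of itself.

Given $\xi\in\mathcal J$, first move into $\mathcal J_0$ by an even number of switches. The $n$-fold compositions of these two words then produce $2^n$ distinct values, each with gain at most $C^n$. At most $n^2+100$ starting values reach zero within $n^2+100$ stays. For large $n$, one of our $2^n$ values is not among them.

From that value, make $n^2$ stays, then at most 100 more to enter $\mathcal J$, and finally two switches. The total gain is $O(C^nq^{n^2})$ for some $q<1$. For large $n$, this is an admissible word with gain below $1/2$ that ends in the interior of $\mathcal J$. These conditions are open in $\xi$. By compactness, finitely many such words suffice, each used on a compact subset of $\mathcal J$.

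### 4) Combining

Use the expanding word when $|r|<1$, and a contracting word otherwise. Then $|r_j|$ stays between two positive constants. The constant runs of $s_j$ have bounded length because every word contains a switch.

For any other solution $r_j'$ of (17), consider

$$\Gamma^{(0)}_{s_js_{j+1}}(r'_{j+1}r_j-r'_jr_{j+1}).$$

At each step, this quantity is multiplied by a ratio $\Gamma_{st}^{(2)}/\Gamma_{st}^{(0)}$. It decays geometrically by (24). Hence $r_j'/r_j$ converges, and $r_j'$ is bounded. ∎

## Appendix B. Proof of Lemma 5

By (4), $\|x_i^k-\bar x^k\|$ and $\|x_i^{k+1}-x_i^k\|$ are $O(\delta_k)$. We first show that

$$\|x_i^l-x_i^k\|\ge c\sum_{j=k}^{l-1}\delta_j\qquad(k<l). \tag{26}$$

Call $[k_{n-1}',k_n']$ leg $n$, with $k_{-1}'=0$. On this leg, the path lies within $O(\varepsilon\ell_n)$ of the segment $\nu_n[z_n,z_{n+1}]$. Here $\nu_n=\ell_n/\|z_n\|$, and $\nu_{n+1}/\nu_n=1+O(\varepsilon)$.

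Suppose $l$ lies in leg $n$ and $k$ in an earlier, nonadjacent leg. Then the two points are at distance at least $c\ell_n$. For a large index gap, this follows from the geometric growth of $\ell_n$. For a bounded gap, it follows because the ideal segments are disjoint and $\varepsilon$ is small. Since $\sum_{j<l}\delta_j=O(\ell_n)$, (26) holds.

Now suppose $k$ and $l$ lie in the union of legs $n$ and $n+1$. The vectors $Hz_n$ and $Hz_{n+1}$ are linearly independent, and $d_n$ is nearly parallel to their difference. So there is a unit vector $\lambda_n\perp d_n$ with $\langle\lambda_n,\bar h^j\rangle\ge c\ell_n$ for $k_{n-1}'\le j<k_{n+1}'$. Hence

$$\langle\lambda_n,\bar x^k-\bar x^l\rangle\ge c\alpha\ell_n(l-k).$$

This proves (26) when $l-k$ exceeds a constant. For smaller $l-k$, choose $n$ so that $k_n'$ is the release time nearest to $k$. By the construction and (21), $\|p^j\lambda_n\|=O(\alpha\ell_n)$ for $j=k,l$. Thus $\langle\lambda_n,x_i^j-\bar x^j\rangle=O(\alpha^2\ell_n)$, and (26) follows again.

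Define $F^0=0$ and $F^{k+1}=F^k+\langle g^k,x_i^{k+1}-x_i^k\rangle$. By (26), for all $k$ and $l$,

$$\|g^l-g^k\|\le CB\|x_i^l-x_i^k\|,\qquad |F^l-F^k-\langle g^k,x_i^l-x_i^k\rangle|\le CB\|x_i^l-x_i^k\|^2.$$

The Whitney–Glaeser theorem [18], [19] states that values and gradients satisfying these two inequalities on any subset of $\mathbb R^2$ extend to a function on $\mathbb R^2$. The gradient of the extension is Lipschitz, with constant at most an absolute multiple of $CB$. ∎
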